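\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Per-Instance Unlearning Without Added Noise\\ at Optimal Gradient Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Per-instance unlearning adapts the noise injected at deletion time to the influence of the deleted point. Its certificates require contractive dynamics, the noise degrades the model, and the noise level discloses information about the request. We show that influence can be paid for in computation instead, and we determine the price. For noisy gradient training with smooth losses, convex or not, we give a deletion procedure whose entire output trajectory is within $\delta$ of retraining in total variation. It adds no noise and needs no sensitivity bound. For convex losses and a standard step size, it removes a point of cumulative sensitivity $N$ from $T$ steps of noise level $\sigma$ using $\tilde O(T+TN/\sigma+N^2/\sigma^2)$ individual gradients, whatever the dimension and the number $n$ of points. Once the training noise no longer hides the point, this cost, capped at the cost $nT$ of retraining, is optimal up to logarithms. The lower bound allows unlimited memory and extensive precomputation. We also obtain matching bounds for non-convex losses with a convex sum when $N\gtrsim\sigma T$. For convex losses and $T\le n$, deletion thus remains cheaper than retraining with about $\sqrt n$ times less training noise than privacy requires, and in general with no less.
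\end{abstract}

\section{Introduction}

A request to remove a training example can always be met by training again without it. Certified unlearning asks for a cheaper procedure whose output is provably close, in distribution, to the result of that retraining \citep{ginart,sekhari}. The usual method is to move the model part of the way and to cover the remaining distance with Gaussian noise, calibrated to the most influential point that could be deleted.

\citet{bac} observed that most points need far less. Their calibration is driven by the \emph{cumulative sensitivity} $N$ of the deleted point, which adds up the sizes of its contributions to the training updates. They leave two problems open: certifying noisy training beyond ridge regression, and certifying non-convex training. They also note that their analysis does not cover random mini-batches, and they show that a noise level adapted to the request cannot be fully hidden. Behind these problems lies a more basic question. \emph{What does it really cost to forget a point of sensitivity $N$?}

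We answer this question for noisy training. The cost need not appear in the model at all. One can output what retraining would have output, and let the request determine only the number of gradients that are evaluated. Our procedure replays the stored run and corrects each update with a small reweighted batch of gradient differences. The weights make the corrected update follow the law of a retraining update up to an exponentially small error, so no estimation error is left for the dynamics to amplify. There are three results.

\emph{A certificate for all smooth losses} (Theorem~\ref{thm:valid}). The replayed trajectory is within $\delta$ of retraining in total variation. This holds for non-convex losses, random mini-batches, groups of points, and any optimizer driven by the noisy gradients. It addresses both open problems above, and there is no calibration parameter to disclose.

\emph{A per-instance cost} (Theorem~\ref{thm:cost}). For convex losses, the procedure evaluates $\tilde O(T+TN/\sigma+N^2/\sigma^2)$ individual gradients. For non-convex losses, the bound involves the expansion actually met along the replay. Instability can slow a deletion down, but it cannot invalidate it.

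\emph{Matching lower bounds} (Theorem~\ref{thm:lower}). Once the training noise no longer hides the point, no scheme improves the convex bound on all requests of sensitivity $N$, except by logarithmic factors or by retraining. Precomputation does not help unless it costs about as much as serving all $n$ requests in advance.

To read these bounds, let $\mu=N/(\sigma\sqrt T)$. This is the Gaussian privacy parameter that the accountant of \citet{bac} draws from the training noise alone, for contraction factor one and evenly spread sensitivities. Privacy requires $\mu\lesssim1$. For full-batch convex training, our cost as a fraction of retraining is $\tilde O\bigl((1+\mu\sqrt T+\mu^2)/n\bigr)$. For $T\le n$, efficient deletion therefore ends at $\mu\approx\sqrt n$. The proofs are in the appendix.

\section{Related Work}

\paragraph{Unlearning by noise calibration.}
\citet{neel} and \citet{chien} combine fine-tuning with worst-case noise. For non-convex losses, the noise of \citet{mu} grows exponentially with the part of training that is not redone. Data-dependent analyses are given by \citet{sepahvand}, \citet{bac} and \citet{heinzler}, and \citet{bac2} treat successive requests for strongly convex objectives. We keep the sensitivities of \citet{bac}, but use them only to bound the running time. Their second moments then suffice, and the procedure never has to know them.

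\paragraph{Unlearning by coupling.}
The closest guarantee is that of \citet{ullah21} and \citet{ullah23}, who reuse a noisy run while a rejection test accepts it and recompute otherwise. Their method is exact and does not need convexity. Its cost bounds, however, improve on retraining only if the runs with and without the point are close in total variation. We adopt their view of deletion as a transport between laws of trajectories. We allow an error $\delta$, at logarithmic cost, and remain efficient when the two laws are nearly singular.

\paragraph{Replay and variance reduction.}
DeltaGrad \citep{wu} replays a stored run with quasi-Newton corrections and periodic full gradients. \citet{vru} use SVRG-type gradient differences \citep{svrg} around the minimizer, followed by output noise. Both analyses assume strong convexity. \citet{gunn} predicts the outputs of a retrained model under a stability assumption. The ideas of replay and of gradient differences come from these works. What we control is the law of the replay.

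\paragraph{Sampling with stochastic gradients.}
Our one-step tool combines two known ideas: the Poisson product identity of exact simulation \citep{beskos}, and the removal of the mini-batch covariance from the injected noise \citep{ahn}. Batch sizes that depend on a displacement appear in \citet{zhang}, and \citet{chen} obtain high-accuracy samples from stochastic gradients by rejection. For deletion, the sample must in addition stay close to the noise drawn during training, since a fresh sample in dimension $p$ would separate the two runs by about $\sigma\sqrt p$ at each step.

\paragraph{Complexity of unlearning.}
\citet{when} study the complexity of methods that do not access the forget set, \citet{doikov} that of second-order methods, and \citet{regehr} the achievable risk. We fix the learning algorithm and ask for the cost as a function of the sensitivity of the request. Our hard instances use local smoothing \citep{guzman} and a wall function in the spirit of \citet{bubeck}.

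\section{Per-Instance Unlearning Without Added Noise}

\subsection{Problem Setting}

The dataset $D$ defines losses $\ell_1,\dots,\ell_n:\R^p\to\R$. Our only standing assumption is that $\ell_j$ is $L_j$-smooth, meaning that $\nabla\ell_j$ is $L_j$-Lipschitz, for known constants $L_j>0$. A regularizer can be shared among the losses. Matrix norms are operator norms, and $c,C$ denote positive absolute constants.

\paragraph{Learning algorithm $\A$.}
Given a fixed $\theta_0$, batches $B_0,\dots,B_{T-1}\subset\{1,\dots,n\}$ and a noise level $\sigma>0$, the learner computes
\begin{equation}\label{eq:learn}
W_k=-\eta\sum_{j\in B_k}\nabla\ell_j(\theta_k)+\sigma\xi_k,
\qquad \theta_{k+1}=\Psi_k(W_0,\dots,W_k),
\end{equation}
where the $\xi_k$ are independent $\N(0,I_p)$ vectors. The measurable maps $\Psi_k$ are fixed but arbitrary, which covers projections, momentum and Adam. We call the case $\theta_{k+1}=\theta_k+W_k$ \emph{gradient descent}. With full batches, it is the update of \citet{bac} with $\sigma=\sqrt{2\eta}\,\sigma_{\mathrm{learn}}$. The batches may be random, independently of the noise, and we condition on them throughout. The learner stores $(\theta_k,W_k,\xi_k)_{k<T}$. We write
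\[
L:=\max_k\sum_{j\in B_k}L_j,\qquad \kappa:=\max\{1,\eta L\}.
\]
The bounds quoted above are for $\eta\le1/L$, that is, $\kappa=1$.

\paragraph{Deletion requests.}
A request is a set $I_f$ of indices, chosen independently of the training randomness, and $D_f$ denotes the corresponding data. Retraining, written $\A(D\setminus D_f)$, runs \eqref{eq:learn} with the same hyperparameters and the batches $B'_k:=B_k\setminus I_f$. The per-step and cumulative sensitivities of the request are
\begin{equation}\label{eq:N}
\Delta_k:=\eta\Bigl\|\sum_{i\in B_k\cap I_f}\nabla\ell_i(\theta_k)\Bigr\|,
\qquad N:=\sum_{k<T}(\E\Delta_k^2)^{1/2}.
\end{equation}
This is the sum $N_i$ of \citet{bac} at contraction factor one, with root mean squares in place of high-probability bounds.

\subsection{Defining the Certificate and Its Cost}

\begin{definition}[after \citealp{ginart}]\label{def:unl}
A procedure $\U$ is $(\eps,\delta)$-unlearning for the request $(D,D_f)$ if, for every measurable set $O$,
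\[
\Prob\bigl(\U(\A(D),D_f)\in O\bigr)\le e^\eps\,\Prob\bigl(\A(D\setminus D_f)\in O\bigr)+\delta .
\]
The guarantee is \emph{for the model} if the compared outputs are the last iterates. It is \emph{for the trajectory} if they are the sequences $(W_k)_{k<T}$, which determine all iterates. The \emph{cost} $Q$ is the number of gradients of retained losses that $\U$ evaluates.
\end{definition}

For $\eps=0$, this is a bound $\delta$ on total variation. The reference law does not involve the content of $D_f$, and the output inherits every high-probability utility guarantee of retraining. Our procedure leaves the run unchanged on an empty request, so it also satisfies the definitions of \citet{sekhari} and \citet{bac}.

\section{Per-Instance Cost Accounting}

\subsection{Shifting a Gaussian with a Small Batch}

Each step of the replay solves the following problem. We hold $\xi\sim\N(0,I_p)$, and can query vectors $y_1,\dots,y_n$ one at a time. We want a variable of law $\N(v,I_p)$, with $v=\sum_jy_j$, that is close to $\xi+v$.

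\begin{proposition}[Gaussian shift]\label{prop:shift}
Suppose that $\|y_j\|\le a\pi_j$ for a known $a\ge1$ and a known positive probability vector $\pi$. Let $S=\sum_jy_jy_j^\top/\pi_j$ and $\lambda=\|S\|$, which need not be known, and let $\Lambda\ge5+\log n$. A randomized procedure $\mathsf{Shift}$ maps $\xi$ to a vector $Z$ such that:
\begin{enumerate}
\item[(i)] the law of $Z$ is within $3ne^{-\Lambda}$ of $\N(v,I_p)$ in total variation;
\item[(ii)] $\E[Z-\xi]=v$ and $\E\|Z-\xi-v\|^2\le\tr S/(2a)$;
\item[(iii)] the expected number of queries is at most $\min\{2n,\,400\Lambda(a+\lambda)\}$, whatever the value of $\xi$.
\end{enumerate}
\end{proposition}

The procedure draws a Poisson number $m$, of mean $b\approx\Lambda(a+\lambda)$, of unbiased estimates $Y_l$ of $v$. It returns $\xi+b^{-1}\sum_l\omega_lY_l$, where the weights $\omega_l$ have mean one and are correlated with $\xi$. Given the batch, the characteristic function of the result is very nearly
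\[
e^{-\|x\|^2/2}\prod_{l\le m}\bigl(1+\mathrm i\langle x,Y_l\rangle/b\bigr),
\]
and the average of this expression over the batch is exactly $e^{-\|x\|^2/2+\mathrm i\langle x,v\rangle}$.

\subsection{Smooth Losses: The Certificate}

\paragraph{Unlearning $\U$ by replay.}
Set $\Lambda=5+\log(nT/\delta)$ and $\theta'_0=\theta_0$. For $k=0,\dots,T-1$, let $u_k=\theta'_k-\theta_k$ and define, for $j\in B'_k$,
\[
y_{j,k}=-\frac\eta\sigma\bigl(\nabla\ell_j(\theta'_k)-\nabla\ell_j(\theta_k)\bigr),
\qquad \pi_j\propto L_j,
\qquad a_k=\kappa\Bigl(1+\frac{\|u_k\|}\sigma\Bigr).
\]
Apply $\mathsf{Shift}$ to the \emph{stored} noise $\xi_k$, evaluating only the $y_{j,k}$ that it queries. Call the result $Z_k$, with $Z_k=\xi_k$ if $B'_k$ is empty. Then set
\begin{equation}\label{eq:replay}
W'_k=W_k+\eta\sum_{i\in B_k\cap I_f}\nabla\ell_i(\theta_k)+\sigma(Z_k-\xi_k),
\qquad \theta'_{k+1}=\Psi_k(W'_0,\dots,W'_k).
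\end{equation}
At the end, keep the new trajectory and erase the old record. We write $v_k,S_k,\lambda_k$ for the quantities of Proposition~\ref{prop:shift} at step $k$.

\begin{theorem}[Certified unlearning for smooth losses]\label{thm:valid}
For all smooth losses, maps $\Psi_k$, batches, noise levels $\sigma>0$, requests and $\delta\in(0,1)$, the procedure $\U$ is $(0,\delta)$-unlearning for the trajectory. Its cost satisfies
\[
\E Q\le\E\sum_{k<T}\min\bigl\{4|B_k|,\ 800\Lambda(a_k+\lambda_k)\bigr\}.
\]
\end{theorem}

The procedure also evaluates at most $T|I_f|$ gradients of deleted losses. The term $a_k$ measures the realized distance between the two runs in units of the noise, and $\lambda_k\le a_k^2$ measures the realized gradient differences in their worst direction.

\subsection{Gradient Descent: From Sensitivity to Cost}

Let $\phi_k(\theta)=\theta-\eta\sum_{j\in B'_k}\nabla\ell_j(\theta)$. The expansion met along the replay is
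\[
\Gamma:=\prod_{k<T}c_k,\qquad
c_k:=\max\Bigl\{1,\frac{\|\phi_k(\theta'_k)-\phi_k(\theta_k)\|}{\|u_k\|}\Bigr\},
\]
with $c_k=1$ if $u_k=0$. Under the contraction assumption of \citet{bac}, $\Gamma=1$.

\begin{theorem}[Per-instance cost]\label{thm:cost}
Consider gradient descent and a request of cumulative sensitivity $N$.
\begin{enumerate}
\item[(i)] \textbf{Convex losses.} If every $\ell_j$ is convex and every batch objective $\sum_{j\in B_k}\ell_j$ is $(1/\eta)$-smooth, then
\[
\E Q\le C\Lambda\kappa\Bigl(T+\frac{TN}\sigma+\frac{N^2}{\sigma^2}\Bigr).
\]
\item[(ii)] \textbf{Arbitrary smooth losses.} In all cases,
\[
\E\bigl[Q/\Gamma^2\bigr]\le C\Lambda\kappa^2\,T\Bigl(\kappa T+\frac N\sigma\Bigr)^2 .
\]
\end{enumerate}
\end{theorem}

Neither part uses clipping or a Lipschitz loss. If a single deleted loss $\ell_i$ is nonnegative, then $\|\nabla\ell_i\|^2\le2L_i\ell_i$, and Cauchy--Schwarz gives $N^2\le2T\eta^2L_i\sum_k\E\ell_i(\theta_k)$. A point that is fitted early is therefore cheap to forget. Appendix~\ref{app:seq} extends both theorems to successive requests, with a certificate that covers the stored state.

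\section{Lower Bounds}

We now consider full-batch gradient descent with $L_j=1/(\eta n)$, so that $\kappa=1$, and requests for a single point. A query $(j,\theta)$ returns the germ of $\ell_j$ at $\theta$, hence its value and all its derivatives. A \emph{deletion scheme} is given the training run, its noise, and the answers to all queries $(j,\theta_k)$ for free. It may make up to $Q_0$ further queries before the request arrives, and $Q$ counts its queries afterwards. Its memory and other computations are unrestricted.

Let $\mathcal C(N)$ be the class of requests of cumulative sensitivity at most $N$ for which all losses are convex. Let $\mathcal S(N)$ be the larger class in which only the full and the retained objectives must be convex. Both classes satisfy the contraction assumption of \citet{bac}.

\begin{theorem}[Necessary cost of a deletion]\label{thm:lower}
There are absolute constants $c,C$ with the following property. Let $n,T\ge C$, $p\ge C\log n$, $\eps\ge0$, $\delta\le1/10$, $\Lambda_\eps:=\eps+\log(nT)$ and $N\ge C\sigma\sqrt{T\Lambda_\eps}$. In each case below, a scheme that is $(\eps,\delta)$-unlearning on the whole class and has $Q_0\le c\,nQ^\star$ satisfies $\E Q\ge c\,Q^\star$ on some request of the class.
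\begin{enumerate}
\item[(i)] Class $\mathcal C(N)$, guarantee for the model:
$\;Q^\star=\min\{nT,\ N^2/(\sigma^2\Lambda_\eps)\}$.
\item[(ii)] Class $\mathcal C(N)$, guarantee for the trajectory:
$\;Q^\star=\min\{nT,\ (TN/\sigma+N^2/\sigma^2)/\Lambda_\eps\}$.
\item[(iii)] Class $\mathcal S(N)$ with $N\ge C\sigma T\Lambda_\eps$, guarantee for the model:
$\;Q^\star=\min\{nT,\ TN^2/(\sigma^2\Lambda_\eps)\}$.
\end{enumerate}
\end{theorem}

Together, the three theorems give the optimal costs of Table~\ref{tab}. In these ranges, relaxing $\eps=0$ to a constant $\eps$ saves at most logarithmic factors. Convexity of each loss, as opposed to convexity of the sum, saves a factor $T$ below the cap $nT$. The restriction on $Q_0$ is needed, since $\tilde O(nQ^\star)$ expected queries suffice to serve in advance all requests of the class.

\begin{table}[h]
\centering
\caption{Optimal number of gradients for deleting a point of cumulative sensitivity $N$, for constant $\eps\ge0$. Costs and ranges are up to factors logarithmic in $nT/\delta$.}
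\label{tab}
\begin{tabular}{llll}
\toprule
Losses & Guarantee & Range & Optimal cost\\
\midrule
convex & trajectory & $N\gtrsim\sigma\sqrt T$ & $\min\{nT,\ TN/\sigma+N^2/\sigma^2\}$\\
convex & model & $N\gtrsim\sigma T$ & $\min\{nT,\ N^2/\sigma^2\}$\\
smooth, convex sum & model or trajectory & $N\gtrsim\sigma T$ & $\min\{nT,\ TN^2/\sigma^2\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The cumulative sensitivity was introduced to give a sufficient noise level for one mechanism. It turns out to govern the computational complexity of deletion itself. Paying for it in gradients removes the utility loss, the disclosure of a noise level, and the need for convexity in the certificate.

The results have limits. The procedure needs positive training noise, known smoothness constants and $O(Tp)$ storage. Its running time depends on the request and is not covered by the certificate. We count gradients, and a step with $m$ sampled gradients also needs $O(pm^2+m^3)$ arithmetic operations if implemented directly. The constants are not optimized, and we report no experiments. The lower bounds concern the worst request of a given sensitivity, so special losses such as quadratics may be easier. Two questions are left open: the optimal cost for the model alone when $N\ll\sigma T$, and the optimal dependence on $\Gamma$ for unstable training, where our procedure may cost as much as retraining.

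\begin{thebibliography}{99}\small
\bibitem[Ahn et al.(2012)]{ahn} S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.
\bibitem[Benarroch et al.(2026a)]{bac} H. Benarroch, J. Atif, O. Capp\'e. Certified per-instance unlearning using individual sensitivity bounds. arXiv:2602.15602.
\bibitem[Benarroch et al.(2026b)]{bac2} H. Benarroch, J. Atif, O. Capp\'e. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993.
\bibitem[Beskos et al.(2006)]{beskos} A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. J. R. Stat. Soc. B 68, 2006.
\bibitem[Bubeck et al.(2019)]{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
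\bibitem[Chen et al.(2026)]{chen} F. Chen, S. Chewi, C. Daskalakis, A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
\bibitem[Chien et al.(2024)]{chien} E. Chien, H. Wang, Z. Chen, P. Li. Langevin unlearning: a new perspective of noisy gradient descent for machine unlearning. NeurIPS, 2024.
\bibitem[Doikov and Koloskova(2026)]{doikov} N. Doikov, A. Koloskova. On optimization complexity of second-order certified unlearning. arXiv:2607.20192.
\bibitem[Ginart et al.(2019)]{ginart} A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS, 2019.
\bibitem[Gunn(2026)]{gunn} S. Gunn. How to sketch a learning algorithm. arXiv:2604.07328.
\bibitem[Guzm\'an and Nemirovski(2015)]{guzman} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 2015.
\bibitem[Heinzler et al.(2026)]{heinzler} C. Heinzler, K. Malihi, A. Sanyal. Less noise, same certificate: retain sensitivity for unlearning. arXiv:2603.03172.
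\bibitem[Johnson and Zhang(2013)]{svrg} R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.
\bibitem[Mu and Klabjan(2024)]{mu} S. Mu, D. Klabjan. Rewind-to-delete: certified machine unlearning for nonconvex functions. arXiv:2409.09778.
\bibitem[Neel et al.(2021)]{neel} S. Neel, A. Roth, S. Sharifi-Malvajerdi. Descent-to-delete: gradient-based methods for machine unlearning. ALT, 2021.
\bibitem[Nesterov(2004)]{nesterov} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem[Regehr et al.(2026)]{regehr} M. Regehr, G. Kamath, A. Lowy. Near-optimal machine unlearning utility for smooth strongly convex losses. arXiv:2606.01527.
\bibitem[Sekhari et al.(2021)]{sekhari} A. Sekhari, J. Acharya, G. Kamath, A. T. Suresh. Remember what you want to forget: algorithms for machine unlearning. NeurIPS, 2021.
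\bibitem[Sepahvand et al.(2025)]{sepahvand} N. M. Sepahvand et al. Leveraging per-instance privacy for machine unlearning. arXiv:2505.18786.
\bibitem[Shevtsova(2010)]{shevtsova} I. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics 82, 2010.
\bibitem[Talagrand(1996)]{talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.
\bibitem[Tropp(2012)]{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\bibitem[Ullah and Arora(2023)]{ullah23} E. Ullah, R. Arora. From adaptive query release to machine unlearning. ICML, 2023.
\bibitem[Ullah et al.(2021)]{ullah21} E. Ullah, T. Mai, A. Rao, R. Rossi, R. Arora. Machine unlearning via algorithmic stability. COLT, 2021.
\bibitem[Van Waerebeke et al.(2025)]{when} M. Van Waerebeke, M. Lorenzi, G. Neglia, K. Scaman. When to forget? Complexity trade-offs in machine unlearning. ICML, 2025.
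\bibitem[Van Waerebeke et al.(2026)]{vru} M. Van Waerebeke, M. Lorenzi, K. Scaman, E. M. El Mhamdi, G. Neglia. Variance-reduced $(\eps,\delta)$-unlearning using forget set gradients. arXiv:2602.14938.
\bibitem[Wu et al.(2020)]{wu} Y. Wu, E. Dobriban, S. Davidson. DeltaGrad: rapid retraining of machine learning models. ICML, 2020.
\bibitem[Zhang et al.(2020)]{zhang} R. Zhang, A. F. Cooper, C. De Sa. Asymptotically optimal exact minibatch Metropolis--Hastings. NeurIPS, 2020.
\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:shift}}

Let $Y=y_J/\pi_J$ with $J\sim\pi$. Then $\E Y=v$, $\E YY^\top=S$ and $\|Y\|\le a$, so $\lambda\le a^2$. For independent positive semidefinite matrices $X_l$ of norm at most one and size at most $n$, the matrix Chernoff bound reads $\E\exp\|\sum_lX_l\|\le n\exp\bigl((e-1)\|\sum_l\E X_l\|\bigr)$ \citep[Lemmas 3.4 and 5.8]{tropp}. The $y_j$ span at most $n$ dimensions, so for a fixed number $m$ of independent copies of $Y$,
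\begin{equation}\label{eq:tropp}
\E\exp\Bigl(a^{-2}\Bigl\|\sum_{l\le m}Y_lY_l^\top\Bigr\|\Bigr)\le n\exp\bigl((e-1)m\lambda/a^2\bigr).
\end{equation}

\subsection{The Weights}

Let $\varphi$ be the standard normal density and $g\sim\varphi$. Put $t=\sqrt{2\Lambda}$, $s=2t$ and $\alpha=1/\Prob(|g|\le t)$. Since $\Prob(|g|>t)\le e^{-\Lambda}$, we have $\alpha\le1.01$. Write $[x]_t$ for $x$ clipped to $[-t,t]$, and define
\[
\nu(x)=(1+x/s)\,\varphi(x),\qquad \rho(x)=(1+\alpha[x]_t/s)\,\varphi(x).
\]
The density $\nu$ is signed, whereas $\rho$ is a positive probability density. They satisfy
\begin{equation}\label{eq:l1}
\|\nu-\rho\|_1\le\frac{\alpha-1+\E(|g|-t)_+}{s}\le\frac{\alpha e^{-\Lambda}+2\varphi(t)}s\le e^{-\Lambda}.
\end{equation}
Let $h$ be the increasing map for which $h(g)\sim\rho$, and let $\omega(x)=s\,(h(x)-x)$. Integration by parts gives $\E\,g[g]_t=1/\alpha$, so $\rho$ has mean $1/s$. The inequality of \citet{talagrand} states that $\E(h(g)-g)^2\le2\,\mathrm{KL}(\rho\|\varphi)$, and $\mathrm{KL}(\rho\|\varphi)\le\int(\rho/\varphi-1)^2\varphi\le\alpha^2/s^2$. Hence
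\begin{equation}\label{eq:weights}
\E\,\omega(g)=1,\qquad\E\,\omega(g)^2\le3 .
\end{equation}

\subsection{The Procedure}

\begin{enumerate}
\item Let $m_0=\lceil4a\Lambda\rceil$. If $m_0\ge n$, query all vectors and return $\xi+v$. Otherwise draw a pilot sample of $m_0$ copies of $Y$, and let $\hat\lambda$ be the norm of their empirical second-moment matrix.
\item Let $b=200\Lambda(a+\hat\lambda)$. If $b\ge n$, query all vectors and return $\xi+v$. Otherwise draw $m\sim\mathrm{Poisson}(b)$ and new copies $Y_1,\dots,Y_m$. Let $A$ be the $p\times m$ matrix with columns $sY_l/b$.
\item Draw $\zeta\sim\N(0,I_m)$. Set $g=A^\top\xi+(I_m-A^\top A)^{1/2}\zeta$ if $\|A\|\le1$, and $g=\zeta$ otherwise. Return
\[
Z=\xi+\frac1b\sum_{l\le m}\omega(g_l)Y_l .
\]
\end{enumerate}

\paragraph{Proof of (ii).}
Returning $\xi+v$ creates no error, so condition on a pilot with $b<n$. In both cases of step 3, $g\sim\N(0,I_m)$ given the batch. Thus $Z-\xi$ is a compound Poisson sum. By \eqref{eq:weights}, its mean is $v$ and its total variance is $b^{-1}\E\omega^2\,\E\|Y\|^2\le3\tr S/b\le\tr S/(2a)$.

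\paragraph{Proof of (iii).}
The queries do not depend on $\xi$. If $m_0\ge n$, there are $n\le5a\Lambda$ of them. Otherwise their expected number is $m_0+\E\min\{b,n\}\le2n$. By \eqref{eq:tropp} and Jensen's inequality, $\E\hat\lambda\le2\lambda+a^2\log n/m_0\le2\lambda+a/4$. Hence $m_0+\E b\le400\Lambda(a+\lambda)$.

\subsection{The Law of the Output}

It remains to prove (i), and we may assume $m_0<n$.

\paragraph{The batch is large enough.}
Suppose that $\lambda\ge2a$. The scalar Chernoff bound, applied to the squared projections of the pilot on a top eigenvector of $S$, gives $\Prob(\hat\lambda\le\lambda/2)\le\exp(-m_0\lambda/(8a^2))\le e^{-\Lambda}$. So for any value of $\lambda$, outside an event of probability $e^{-\Lambda}$,
\[
\lambda\le2(a+\hat\lambda)=b/(100\Lambda).
\]
Fix such a pilot, with $b<n$. The event $\|A\|^2>1/2$ means that $\|\sum_lY_lY_l^\top\|>b^2/(16\Lambda)$. Average \eqref{eq:tropp} over $m$, and use $e^{(e-1)x}-1\le5x$ on $[0,1]$. Markov's inequality gives
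\begin{equation}\label{eq:bad}
\Prob(\|A\|^2>1/2)\le n\exp\Bigl(\frac{5b\lambda}{a^2}-\frac{b^2}{16\Lambda a^2}\Bigr)
\le n\exp\Bigl(-\frac{b^2}{80\Lambda a^2}\Bigr)\le ne^{-\Lambda}.
\end{equation}

\paragraph{The law given the batch.}
For $\|A\|\le1$ and a signed density $f$ on $\R$, let $K(A,f)$ be the image of $\N(0,I_p-AA^\top)\otimes f^{\otimes m}$ under $(x,x')\mapsto x+Ax'$. In step 3, a covariance computation shows that $\xi-Ag$ is independent of $g$, with law $\N(0,I_p-AA^\top)$. Since $Z=(\xi-Ag)+Ah(g)$, with $h$ applied to each coordinate, the conditional law of $Z$ is $K(A,\rho)$. The Fourier transform of $\nu$ is $e^{-x^2/2}(1+\mathrm ix/s)$, so that of $K(A,\nu)$ is
\begin{equation}\label{eq:fourier}
e^{-\|x\|^2/2}\prod_{l\le m}\bigl(1+\mathrm i\langle x,Y_l\rangle/b\bigr).
\end{equation}
Expanding $(\rho+(\nu-\rho))^{\otimes m}$ and using \eqref{eq:l1} gives
\begin{equation}\label{eq:K}
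\|K(A,\nu)-K(A,\rho)\|_1\le(1+e^{-\Lambda})^m-1 .
\end{equation}

\paragraph{Averaging over the batch.}
Bound \eqref{eq:K} is not available when $\|A\|>1$, so we stop the batch before this happens. Let the $Y_l$ arrive at the times $\tau_l$ of a Poisson process of rate $b$ on $[0,1]$. Let $\tau^*$ be the first time at which the columns received so far form a matrix of squared norm above $1/2$, or $\tau^*=1$ if there is no such time. Let $A^*$ consist of the columns received by time $\tau^*$. Then $\|A^*\|^2\le1/2+(sa/b)^2\le1$. Write $K^*(f)$ for $K(A^*,f)$ translated by $(1-\tau^*)v$.

For $x\in\R^p$, consider
\[
M_\tau=e^{\mathrm i(1-\tau)\langle x,v\rangle}\prod_{\tau_l\le\tau}\bigl(1+\mathrm i\langle x,Y_l\rangle/b\bigr).
\]
The product over a time interval of length $r$ is independent of the past and has mean $e^{\mathrm ir\langle x,v\rangle}$. So $M$ is a martingale, dominated by the integrable variable $(1+a\|x\|/b)^m$. Optional stopping gives $\E M_{\tau^*}=e^{\mathrm i\langle x,v\rangle}$. By \eqref{eq:K}, $\E K^*(\nu)$ is a finite signed measure. By \eqref{eq:fourier}, it has the Fourier transform of $\N(v,I_p)$, so the two are equal. The total variation distance from $\E K^*(\rho)$ to $\N(v,I_p)$ is therefore at most
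\[
\tfrac12\E\bigl[(1+e^{-\Lambda})^m-1\bigr]=\tfrac12\bigl(\exp(be^{-\Lambda})-1\bigr)\le ne^{-\Lambda}.
\]
When $\|A\|^2\le1/2$, the measure $K^*(\rho)$ is the conditional law of $Z$. Adding \eqref{eq:bad} and the failure probability of the pilot proves (i). \qed

\section{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

Let $\F_k$ be generated by $\xi_0,\dots,\xi_{k-1}$ and by the randomness of the first $k$ calls to $\mathsf{Shift}$. Both $\theta_k$ and $\theta'_k$ are $\F_k$-measurable, while $\xi_k$ is independent of $\F_k$. Smoothness gives
\[
\|y_{j,k}\|\le\eta L_j\|u_k\|/\sigma\le\pi_j\,\kappa\|u_k\|/\sigma\le a_k\pi_j ,
\]
so Proposition~\ref{prop:shift} applies conditionally on $\F_k$, with $|B'_k|\le n$ vectors. By \eqref{eq:learn} and \eqref{eq:replay},
\[
W'_k=-\eta\sum_{j\in B'_k}\nabla\ell_j(\theta_k)+\sigma Z_k
=-\eta\sum_{j\in B'_k}\nabla\ell_j(\theta'_k)+\sigma(Z_k-v_k).
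\]
Given $\F_k$, the law of $W'_k$ is thus within $3ne^{-\Lambda}\le\delta/T$ of $\N\bigl(-\eta\sum_{j\in B'_k}\nabla\ell_j(\theta'_k),\sigma^2I_p\bigr)$. This Gaussian is the transition law of retraining, and it depends only on $W'_0,\dots,W'_{k-1}$. By convexity of total variation, the same bound holds given only those variables. Coupling the transitions maximally, one at a time, makes the two trajectories agree with probability at least $1-\delta$.

Each query to $y_{j,k}$ costs two gradients, so the cost $Q_k$ of step $k$ satisfies
\begin{equation}\label{eq:Qk}
\E[Q_k\mid\F_k]\le\min\{4|B_k|,\ 800\Lambda(a_k+\lambda_k)\}.
\end{equation}
Summing over $k$ ends the proof. \qed

\section{Proof of Theorem~\ref{thm:cost}}

Put $d_k=\eta\sum_{i\in B_k\cap I_f}\nabla\ell_i(\theta_k)$ and $e_k=\sigma(Z_k-\xi_k-v_k)$. By \eqref{eq:replay} and Proposition~\ref{prop:shift}(ii),
\begin{equation}\label{eq:rec}
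u_{k+1}=u_k+\sigma v_k+d_k+e_k,\qquad
\E[e_k\mid\F_k]=0,\qquad
\E[\|e_k\|^2\mid\F_k]\le\frac{\sigma^2\tr S_k}{2a_k}.
\end{equation}
Note that $u_k+\sigma v_k=\phi_k(\theta'_k)-\phi_k(\theta_k)$. Write $D_k=(\E\Delta_k^2)^{1/2}$ and $N_k=\sum_{l<k}D_l$. All second moments are finite because the gradients grow at most linearly.

\paragraph{(i) Convex losses.}
A convex $\beta$-smooth function $f$ satisfies $\|\nabla f(x)-\nabla f(x')\|^2\le\beta\langle\nabla f(x)-\nabla f(x'),x-x'\rangle$ \citep[Theorem 2.1.5]{nesterov}. Let $\mathcal E_k=-\sigma\langle u_k,v_k\rangle\ge0$. Apply the inequality to each loss, and then to the retained batch objective, which is still $(1/\eta)$-smooth since the removed terms are convex. This gives
\[
\sigma^2\tr S_k\le\kappa\,\mathcal E_k,\qquad\sigma^2\|v_k\|^2\le\mathcal E_k .
\]
Since $a_k\ge\kappa$, it follows from \eqref{eq:rec} that
\[
\E\bigl[\|u_k+\sigma v_k+e_k\|^2\mid\F_k\bigr]\le\|u_k\|^2-2\mathcal E_k+\mathcal E_k+\tfrac12\mathcal E_k=\|u_k\|^2-\tfrac12\mathcal E_k .
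\]
Let $U_k=(\E\|u_k\|^2)^{1/2}$. Minkowski's inequality gives $U_{k+1}\le(U_k^2-\frac12\E\mathcal E_k)^{1/2}+D_k$. Hence $U_k\le N_k$, and squaring yields
\[
U_{k+1}^2\le U_k^2-\tfrac12\E\mathcal E_k+N_{k+1}^2-N_k^2 .
\]
Summation gives $\sum_k\E\mathcal E_k\le2N^2$. Therefore $\sum_k\E\lambda_k\le\sum_k\E\tr S_k\le2\kappa N^2/\sigma^2$ and $\sum_k\E a_k\le\kappa T(1+N/\sigma)$. Now use \eqref{eq:Qk}.

\paragraph{(ii) Arbitrary smooth losses.}
Here $\tr S_k\le\kappa^2\|u_k\|^2/\sigma^2$, so $\E[\|e_k\|^2\mid\F_k]\le\kappa\sigma\|u_k\|/2$. Let $\Gamma_k=\prod_{l<k}c_l$ and $\tilde u_k=u_k/\Gamma_k$. The variable $\Gamma_{k+1}$ is $\F_k$-measurable and $\Gamma_{k+1}\ge\Gamma_k\ge1$, so
\[
\E\bigl[\|\tilde u_{k+1}\|^2\mid\F_k\bigr]\le(\|\tilde u_k\|+\Delta_k)^2+\kappa\sigma\|\tilde u_k\|/2 .
\]
For $\tilde U_k=(\E\|\tilde u_k\|^2)^{1/2}$, we get $\tilde U_{k+1}^2\le(\tilde U_k+D_k)^2+\kappa\sigma\tilde U_k/2\le(\tilde U_k+D_k+\kappa\sigma)^2$. Thus $\tilde U_k\le N+\kappa\sigma T$. Finally, $a_k+\lambda_k\le2\kappa^2(1+\|u_k\|^2/\sigma^2)$, and \eqref{eq:Qk} gives
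\[
\E[Q/\Gamma^2]\le\sum_k\E[Q_k/\Gamma_k^2]\le1600\Lambda\kappa^2\sum_k\bigl(1+\tilde U_k^2/\sigma^2\bigr).
\]
This proves the claim. \qed

\section{Proof of Theorem~\ref{thm:lower}}

Rescaling the losses, we take $\eta=1$. We build a dataset in which each of $n_0=\lfloor n/2\rfloor$ possible deletions sends retraining along its own path. Hidden variables are placed along these paths, where the training run does not see them. The main task is to do this with convex losses in such a way that no query, however distant, reveals more than one variable.

\subsection{Paths and Sites}

Choose unit vectors $e_1,\dots,e_{n_0}\in\R^d$ at mutual distance at least $1$. Normalized random sign vectors achieve this with $d=O(\log n)$. Set $e_0=0$. We write $\theta=(x_1,x_2,y)\in\R^{2+d}$, and the losses ignore any further coordinates. Let
\[
\Delta=N/T,\qquad V=8NT^2,\qquad c_0=1-1/T,\qquad w=N/300,\qquad\gamma=w/60 .
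\]
The \emph{reference points} are $P_{k,i}=(kV,\ Vc_0^k,\ k\Delta e_i)$, for $0\le k\le T$ and $0\le i\le n_0$. A pair $\alpha=(k,i)$ is a \emph{site} if $i\ge1$ and $T/2\le k<T$.

\begin{lemma}[Hiding variables in a convex function]\label{lem:gadget}
There are pairwise disjoint closed sets $\Omega_\alpha$, vectors $g_\alpha$, and functions $G_z=G_0+\sum_\alpha z_\alpha H_\alpha$, indexed by real vectors $z$ with one entry per site, such that:
\begin{enumerate}
\item[(a)] $H_\alpha$ vanishes outside $\Omega_\alpha$;
\item[(b)] $G_z$ is $3$-smooth if all $|z_\alpha|\le1$, and convex if all $z_\alpha\in[0,1]$;
\item[(c)] at distance less than $w/10$ from $P_{k,i}$, we have $\nabla G_z=\gamma z_{k,i}\,g_{k,i}$ if $(k,i)$ is a site, and $G_z=0$ otherwise;
\item[(d)] $\|g_{k,i}\|\le3$, and the $y$-component of $g_{k,i}$ is $(k/T)e_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{A convex function vanishing at the sites.}
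Let $E$ interpolate linearly the values $E(kV)=Vc_0^k-(k\Delta)^2/(2N)$, $0\le k\le T$, and extend it linearly at both ends. The second differences of these values are $(Vc_0^{k-1}-N)/T^2\ge N$, because $c_0^T\ge1/4$. So $E$ is convex, and its slopes lie in $[-1,1]$. For $0<k<T$, let $E_k$ be the supporting line at $kV$ whose slope is the mean of the two adjacent slopes. Then
\[
E(x_1)-E_k(x_1)\ge(N/2)\,|x_1/V-k| .
\]
Let $\psi(y)=\|y\|^2/(2N)$ for $\|y\|\le2N$, and $\psi(y)=2\|y\|-2N$ otherwise. For a site $\alpha=(k,i)$, put $y_\alpha=k\Delta e_i$ and let $\psi_\alpha$ be the affine tangent of the convex function $\psi$ at $y_\alpha$. The difference $\psi-\psi_\alpha$ equals $N/32$ when $\|y-y_\alpha\|=N/4$, and by convexity it is larger farther out. Define
\[
\Phi(\theta)=E(x_1)-x_2+\psi(y),\qquad t_\alpha(\theta)=E_k(x_1)-x_2+\psi_\alpha(y),\qquad g_\alpha=\nabla t_\alpha .
\]
Both functions are $3$-Lipschitz, $\Phi$ is convex, $t_\alpha$ is affine, and (d) holds. Moreover $t_\alpha\le\Phi$, $t_\alpha(P_\alpha)=0$, and $\Phi\le0$ at all reference points.

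Let $\Omega_\alpha=\{t_\alpha\ge-3w,\ \Phi\le5w\}$. On this set, $\Phi-t_\alpha\le8w<N/32$, which forces $|x_1/V-k|<1/16$ and $\|y-y_\alpha\|<N/4$. Since $k\Delta\ge N/2$, the sets $\Omega_\alpha$ are disjoint, and $\Omega_\alpha$ contains no reference point $P\ne P_\alpha$. Such a point therefore has $t_\alpha(P)<-3w$.

\emph{Binary $z$.}
For $z$ with entries in $\{0,1\}$, let
\[
F_z=\max\Bigl\{0,\ 2(\Phi-w),\ \max_{\alpha:\,z_\alpha=1}(t_\alpha+2w)\Bigr\},\qquad
G_z(\theta)=\min_u\Bigl\{\gamma F_z(u)+\tfrac12\|u-\theta\|^2\Bigr\}.
\]
As a Moreau envelope of a convex function, $G_z$ is convex and $1$-smooth. Since $F_z$ is $6$-Lipschitz, the minimum may be restricted to $\|u-\theta\|\le6\gamma=w/10$.

If $G_z(\theta)$ depends on $z_\alpha$, some $u$ in this ball has $t_\alpha(u)+2w>\max\{0,2(\Phi(u)-w)\}$. Then $t_\alpha(u)>-2w$, and $t_\alpha\le\Phi$ gives $\Phi(u)<4w$. Hence $\theta\in\Omega_\alpha$. By disjointness, $G_z=G_0+\sum_\alpha z_\alpha H_\alpha$, where $H_\alpha=G_{\mathbf 1_\alpha}-G_0$ satisfies (a).

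Within distance $w/5$ of a reference point $P$, we have $\Phi<w$, and $t_\alpha+2w<0$ unless $P=P_\alpha$, in which case $t_\alpha+2w>0$. On this ball, $F_z$ is thus equal to $z_\alpha(t_\alpha+2w)$ if $P=P_\alpha$, and to $0$ if $P$ is not a site. This gives (c).

\emph{Real $z$.}
Define $G_z$ by the affine formula. Property (c) extends by linearity. For entries in $[0,1]$, $G_z$ is a convex combination of the binary functions, hence convex. Each $H_\alpha$ is $2$-smooth, and every point has a neighborhood that meets at most one $\Omega_\alpha$. This gives (b).
\end{proof}

\subsection{The Datasets and Their Trajectories}

For $1\le i\le n_0$, let $\ell_i(\theta)=\Delta\langle e_i,y\rangle$. Each of these points has cumulative sensitivity exactly $N$. The other $n_1=n-n_0$ losses share equally the function
\[
f_0(\theta)=-Vx_1+x_2^2/(2T)-\Delta\sum_{i\le n_0}\langle e_i,y\rangle .
\]
For an integer $1\le q\le n/2$, form $q$ disjoint groups of $\lfloor n_1/q\rfloor$ of these losses. To each loss of group $l$, add $G_{z^l}/(6n)$, where the \emph{hidden variables} $z^l_\alpha$ lie in $[-1,1]$. Every loss is $(1/n)$-smooth, and is convex if the hidden variables are binary. Put
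\[
\beta=\frac{\lfloor n_1/q\rfloor}{6n}\in\Bigl[\frac1{24q},\frac1{6q}\Bigr],\qquad\bar z=\frac1q\sum_lz^l .
\]
The full objective, and the objective without any point $i\le n_0$, equal $x_2^2/(2T)+\beta qG_{\bar z}$ plus a linear function. They are convex if all $\bar z_\alpha\in[0,1]$.

A query $(j,\theta)$ \emph{reads} $z^l_\alpha$ if $j$ is in group $l$ and $\theta\in\Omega_\alpha$. It reads at most one variable, and its answer depends on no other. The variables $z^l_{k,i}$ are said to \emph{belong to} $i$. Their number is $H=q\lfloor T/2\rfloor\ge qT/3$.

Start at $\theta_0=P_{0,0}$. Let $M=\mathrm{diag}(1,c_0,I_d)$, $\nu_0=0$ and $\nu_{k+1}=M\nu_k+\sigma\xi_k$. Each $\nu_k$ is a centered Gaussian vector in dimension $O(\log n)$, with covariance at most $\sigma^2TI$. Gaussian concentration and a union bound give an absolute constant $C_1$ such that
\[
\Prob\Bigl(\max_{k\le T}\|\nu_k\|>r\Bigr)\le e^{-\eps}/20,\qquad r:=C_1\sigma\sqrt{T\Lambda_\eps}.
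\]
Call a run \emph{quiet} if $\max_k\|\nu_k\|\le r$. By the assumption on $N$, we may take $\gamma/r$ larger than any given absolute constant. In particular, $r\le w/20$.

Consider the run without point $i$, where $i=0$ stands for the training run. If $\|\theta_k-P_{k,i}\|<w/10$, Lemma~\ref{lem:gadget}(c) gives
\begin{equation}\label{eq:track}
\theta_{k+1}-P_{k+1,i}=M(\theta_k-P_{k,i})-\beta q\gamma\,\bar z_{k,i}\,g_{k,i}+\sigma\xi_k ,
\end{equation}
where the middle term is present only at sites. Induction on $k$ has two consequences.

First, a quiet training run equals $P_{k,0}+\nu_k$. Neither this run nor the free answers along it depend on the hidden variables.

Second, call $(z,i)$ \emph{regular} if all $\bar z_\alpha\in[0,1]$ and $\sum_k\bar z_{k,i}\le1$. The middle terms in \eqref{eq:track} then have total norm at most $3\beta q\gamma\le w/120$. So a quiet retraining satisfies \eqref{eq:track} at every step, and its last iterate satisfies
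\begin{equation}\label{eq:X}
|\langle e_i,y_T\rangle-X|\le r,\qquad X:=N-\beta\gamma\sum_{T/2\le k<T}\ \sum_{l\le q}\frac kT\,z^l_{k,i}.
\end{equation}

In each case below, we choose $q$ and derive a contradiction from the assumption
\begin{equation}\label{eq:cheap}
Q_0\le n_0H/100\quad\text{and}\quad\E Q\le H/100\ \text{ on every request of the class.}
\end{equation}

\subsection{Guarantees for the Model: Parts (i) and (iii)}

Draw $i$ uniformly from $\{1,\dots,n_0\}$. Independently, draw the hidden variables i.i.d.\ from a two-point law with mean $z_\star=1/(20T)$, standard deviation $\varsigma$, and distance $s_0$ between its two values. The law will be chosen so that $(z,i)$ is regular with probability at least $19/20$, and so that regular requests lie in the class. Let $\hat y$ be the $y$-component of the output.

We bound four probabilities of failure.
\begin{itemize}
\item The pair $(z,i)$ is not regular with probability at most $1/20$.
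\item The training run is not quiet with probability at most $1/20$.
\item By \eqref{eq:X} and Definition~\ref{def:unl}, the pair is regular and $|\langle e_i,\hat y\rangle-X|>r$ with probability at most $1/20+\delta\le3/20$.
\item The precomputation is independent of $i$, so on average it reads at most $Q_0/n_0$ variables belonging to $i$. By \eqref{eq:cheap} and Markov's inequality, the pair is regular and more than $H/2$ such variables are read in total with probability at most $1/25$.
\end{itemize}
Thus, with probability above $0.7$, training is quiet, at least $H/2$ variables belonging to $i$ are unread, and $\langle e_i,\hat y\rangle$ is within $r$ of $X$.

We now bound the same probability from above. Condition on $i$, on a quiet training noise, on the randomness of the scheme, and on the values of the variables that it reads. This fixes $\hat y$, and the unread variables remain independent with their original law. If at least $H/2$ of them belong to $i$, then $X$ has conditional standard deviation
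\[
\Sigma\ge\tfrac12\beta\gamma\varsigma\sqrt{qT/6}\ge\tfrac15\beta\gamma\varsigma\sqrt{qT},
\]
and each of its centered terms is bounded by $\beta\gamma s_0$. The Berry--Esseen theorem for independent summands holds with a constant below one \citep{shevtsova}. The distribution function of $X$ is therefore uniformly within $\beta\gamma s_0/\Sigma$ of that of a Gaussian with variance $\Sigma^2$. So $X$ falls in a given interval of length $2r$ with probability at most
\begin{equation}\label{eq:anti}
\frac{r+2\beta\gamma s_0}{\Sigma}\le\frac{120\,qr/\gamma+10s_0}{\varsigma\sqrt{qT}} .
\end{equation}
It suffices to make \eqref{eq:anti} at most $1/2$.

\paragraph{Part (i).}
Take Bernoulli variables of mean $z_\star$, so that all losses are convex, $s_0=1$ and $\varsigma^2\ge1/(25T)$. Since $\E\sum_k\bar z_{k,i}\le1/20$, regularity has probability at least $19/20$. Let
\[
q=\bigl\lfloor\min\{n/2,\ (\gamma/(2400r))^2\}\bigr\rfloor .
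\]
For $C$ large enough, $q\ge200^2$. Then \eqref{eq:anti} is at most $600\sqrt q\,r/\gamma+50/\sqrt q\le1/2$. So \eqref{eq:cheap} fails, and $H\ge c\min\{nT,N^2/(\sigma^2\Lambda_\eps)\}$.

\paragraph{Part (iii).}
Take the values $z_\star\pm\varsigma$ with equal probabilities, where
\[
q=\bigl\lfloor\min\{n/2,\ T(\gamma/(960r))^2\}\bigr\rfloor,\qquad
\varsigma=480\,\frac r\gamma\sqrt{\frac qT}\le\frac12 .
\]
Then $s_0=2\varsigma$, and \eqref{eq:anti} equals $1/4+20/\sqrt{qT}\le1/2$. For each site, Hoeffding's inequality gives
\[
\Prob(|\bar z_\alpha-z_\star|>z_\star)\le2\exp\Bigl(-\frac{qz_\star^2}{2\varsigma^2}\Bigr)
\le2\exp\Bigl(-\frac{cN^2}{\sigma^2T^2\Lambda_\eps}\Bigr)\le\frac1{20nT},
\]
because $N\ge C\sigma T\Lambda_\eps$. With probability at least $19/20$, all $\bar z_\alpha$ therefore lie in $[0,2z_\star]$, which implies regularity. Regular requests lie in $\mathcal S(N)$. So \eqref{eq:cheap} fails, and $H\ge c\min\{nT,TN^2/(\sigma^2\Lambda_\eps)\}$.

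\subsection{Guarantees for the Trajectory: Part (ii)}

A guarantee for the trajectory implies one for the model. By part (i), it remains to treat $Q^\star=\min\{nT,TN/(\sigma\Lambda_\eps)\}$. Let
\[
q=\bigl\lfloor\min\{n/2,\ \gamma/(96\sigma\sqrt{2\eps+6})\}\bigr\rfloor,
\]
so that $H\ge cQ^\star$, and assume \eqref{eq:cheap}. Let $D^0$ be the dataset with all hidden variables equal to $0$. By averaging, some variable $z^l_{k,i}$ is read with probability at most $1/50$ when the scheme runs on $D^0$ with request $i$. Let $D^1$ be the dataset in which only this variable equals $1$. Both requests are regular and lie in $\mathcal C(N)$. With the same randomness, the two executions coincide unless the variable is read or training is not quiet. Their outputs are thus within $1/50+1/20$ in total variation.

Let $O$ be the set of trajectories with $\langle e_i,y_{k+1}-y_k\rangle-\Delta<-\gamma/(96q)$. By \eqref{eq:track}, on a quiet retraining the left side equals $\sigma\langle(0,0,e_i),\xi_k\rangle$ for $D^0$. For $D^1$, it is smaller by $\beta\gamma k/T\ge\gamma/(48q)$. Since $\gamma/(96q)\ge\sigma\sqrt{2\eps+6}$, the Gaussian tail at this threshold is at most $e^{-\eps}/20$. Hence retraining gives probability at most $e^{-\eps}/10$ to $O$ for $D^0$, and to the complement of $O$ for $D^1$. By Definition~\ref{def:unl}, the output lies in $O$ with probability at most $0.2$ for $D^0$ and at least $0.8$ for $D^1$. This contradicts the bound on total variation. \qed

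\section{Extension to Successive Requests}\label{app:seq}

The replay does not learn the noise of the new trajectory, so it cannot simply be repeated. To allow $R$ requests, the learner draws $\xi_k=R^{-1/2}\sum_{r\le R}\xi_k^{(r)}$ from independent standard Gaussian \emph{shares}, and stores the shares in place of $\xi_k$. This leaves the law of training unchanged. Request $r$ applies $\U$ to the current trajectory, with $(\sigma/\sqrt R,\xi^{(r)}_k)$ in place of $(\sigma,\xi_k)$. It then overwrites the trajectory and erases the shares that it used.

\begin{corollary}[Successive requests]
Let the requests be independent of the training and unlearning randomness. After $r\le R$ requests, the current trajectory and the remaining shares are jointly within $r\delta$, in total variation, of those of a new run on the retained data. The cost of request $r$ obeys Theorem~\ref{thm:cost}, with $\sigma/\sqrt R$ in place of $\sigma$ and with $N$ computed for a new run on the data held before that request, up to an additive term $4nT(r-1)\delta$.
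\end{corollary}

\begin{proof}
Suppose first that the state before request $r$ comes exactly from a new run. In Appendix~\ref{app:valid}, let $\F_k$ contain all shares of earlier steps, and all shares of step $k$ other than $\xi_k^{(r)}$. The share $\xi^{(r)}_k$ is independent of $\F_k$, and
\[
W'_k=-\eta\sum_{j\in B'_k}\nabla\ell_j(\theta'_k)+\frac\sigma{\sqrt R}\Bigl(Z_k-v_k+\sum_{r'\ne r}\xi_k^{(r')}\Bigr).
\]
Given the past, the joint law of $W'_k$ and the other shares is thus within $\delta/T$ of its law in a new run on the retained data. The proofs of Theorems~\ref{thm:valid} and~\ref{thm:cost} then apply unchanged.

By induction, the actual state before request $r$ is within $(r-1)\delta$ of this ideal state. Applying the same procedure to both does not increase their distance, and the expected cost from any state is at most $4nT$. Both claims follow.
\end{proof}

\end{document}
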